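\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ga}{G_{\mathrm{avg}}}
\newcommand{\Gw}{G_{\mathrm{worst}}}

\title{Near-optimal Bayesian Active Learning with Abstention Feedbacks from One Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the average-case and worst-case $(1-\frac1e)$ guarantees of Nguyen, Ho, Xu, Dinh and Nguyen for greedy active learning with a labeler who may abstain.
We derive both from a union bound along one branch of the optimal policy tree, without any form of submodularity.
The same argument shows that their worst-case algorithm meets both guarantees at once.
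Our utility is the version space reduction of the observed responses, which is the one their algorithms greedily optimize.
The formula displayed in their paper also credits withheld labels, and we show that both guarantees fail if it is read literally.
\end{abstract}

\section{Introduction}

We consider a Bayesian learner who may query $N$ examples from a finite pool, and who pays for a query even when the labeler declines to answer it.
Nguyen et al.\ \cite{balaf} proposed two greedy algorithms for this problem.
Their main results, Theorems 5.1 and 5.2, say that the first obtains a $(1-\frac1e)$ fraction of the best expected version space reduction, and that the second does the same in the worst case.
Each result is reduced to a separate theory.

{\it Average Case:}
One first proves that the expected gain of a query cannot grow when the version space shrinks.
One then runs the optimal policy after a truncated greedy policy and sums this inequality over the resulting tree \cite{gk}.

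{\it Worst Case:}
One checks a different submodularity property, and then applies a general theorem whose proof builds an adversary against the optimal policy step by step \cite{cuong14,tang}.

In this paper, one observation replaces both theories.
Suppose every example has a response of probability at least $1-\delta$.
Then every policy with $N$ queries has a leaf of probability at least $1-N\delta$, namely the leaf reached by giving these responses.
It is natural that one heavy leaf controls the worst case.
Our point is that it also controls the average case with no loss in the constant, because $2\delta^2\le N\delta^2$ for $N\ge2$.
We therefore need no diminishing returns inequality, and we never add up gains over the optimal tree.
The proofs use no outside result, and they give an average-case guarantee for the worst-case algorithm as well.

The statements in \cite{balaf} need two corrections.
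First, the utility must count only the responses that the learner receives.
The appendix of \cite{balaf} uses this convention to derive both greedy criteria, but the utility displayed in its Equation (4) also counts withheld labels.
Section~\ref{sec:literal} shows that both theorems are false for that formula.
Second, the strict inequalities require a nonzero optimum.
With these corrections, we prove both theorems for all priors, label sets and budgets.

\section{Related Work}

The average-case guarantee without abstention is due to Golovin and Krause \cite{gk} and, for probabilistic hypotheses, to Cuong et al.\ \cite{cuong13}, who introduced the policy Gibbs error form of the objective that we use.
The diminishing returns inequality behind it goes back to Dasgupta \cite{dasgupta}.
For non-binary responses, it is proved in \cite{gb} by deleting one hypothesis at a time and in \cite{gk} by differentiation.
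The later greedy analysis of Esfandiari et al.\ \cite{ekm} also uses diminishing returns and sums gains over a concatenated policy.

The worst-case guarantee without abstention is due to Cuong et al.\ \cite{cuong14}.
Tang \cite{tang} derives it from worst-case submodularity.
Our worst-case proof is a streamlined special case of their adversary argument, in which the adversary's answers are fixed before the optimal policy runs.
Tang also gives a hybrid policy with ratio close to $1-e^{-1/2}$ for both objectives simultaneously, for a general class of utilities.
For version space reduction, Theorem~\ref{thm:both} raises this ratio to $1-\frac1e$.

Following the heavy branch of an optimal tree is a known device for the problem of identifying a hypothesis at minimum cost.
Guillory and Bilmes \cite{gb} use the path of a dominant hypothesis.
The closest construction to ours is the ``stem'' of Zhuo and Nagarajan \cite{zn}, to which they also apply a union bound.
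Both works give up a factor of two when passing from the branch to the expected gain, which is affordable for their logarithmic ratios.
Our addition is the lossless passage in Lemma~\ref{lem:main}(b), which we have not seen elsewhere.
The closing geometric recurrence is the classical one of Nemhauser et al.\ \cite{nwf}.

\section{Pool-Based Active Learning with Abstentions}

Fix a finite pool $\X$, labels $\Y=\{1,\dots,\ell\}$ and a budget $1\le N\le|\X|$.
The labeler holds a labeling $f:\X\to\Y$ and an abstention pattern $k:\X\to\{0,1\}$.
A query $x$ receives the \emph{response}
\[
\omega(x)=\begin{cases} f(x)&\text{if }k(x)=0,\\ 0&\text{if }k(x)=1.\end{cases}
\]
Thus $\omega$ ranges over $\Omega=\A^{\X}$, where $\A=\Y\cup\{0\}$.

A \emph{policy} $\pi$ is a decision tree of depth $N$ whose internal nodes carry queries and whose edges carry responses.
We identify a node with its \emph{version space}, the set of all $\omega\in\Omega$ that agree with the responses on the path to it.
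The nodes at depth $i$ form a partition $\V_i(\pi)$ of $\Omega$.
In particular, $\V_0(\pi)=\{\Omega\}$ and $\V_N(\pi)$ is the set of leaves.

\section{The Bayesian Framework (BALAF)}

In the BALAF framework of \cite{balaf}, a probabilistic hypothesis $h$ and an abstention rate $r:\X\to[0,1]$ are drawn independently from priors $p_0[h]$ and $p_0[r]$.
Given $(h,r)$, all the values $f(x)$ and $k(x)$ are independent, with $f(x)=y$ having probability $\mathbb{P}[h(x)=y]$ and $k(x)=1$ having probability $r(x)$.
Let $q_0$ be the resulting law of $(f,k)$ and $\mu$ the law of $\omega$.
When $\mu(V)>0$, we write $\mu_V=\mu(\,\cdot\mid V)$.

An abstention on $x$ has likelihood $r(x)$, and a label $y$ has likelihood $(1-r(x))\,\mathbb{P}[h(x)=y]$.
Each is a function of $r$ times a function of $h$.
Hence the posterior at a node $V$ is a product $p_V[h]\,p_V[r]$, and its factors are the two posteriors that BALAF maintains.
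Put
\[
\tilde r(x)=\mathbb{E}_{r\sim p_V}\,r(x),
\qquad
p_V[y;x]=\mathbb{E}_{h\sim p_V}\,\mathbb{P}[h(x)=y].
\]
For an example $x$ not yet queried, the product form gives
\begin{equation}
\label{eq:predictive}
\mu_V[\omega(x)=0]=\tilde r(x),
\qquad
\mu_V[\omega(x)=y]=(1-\tilde r(x))\,p_V[y;x]\quad(y\in\Y).
\end{equation}

\section{The Two Algorithms and Their Guarantees}

The \emph{version space reduction} of a set $S\subseteq\X$ is the prior mass that its responses rule out:
\begin{equation}
\label{eq:utility}
g(S,\omega)=1-\mu\{\omega'\in\Omega:\omega'=\omega\text{ on }S\}.
\end{equation}
A run of a policy that ends in the leaf $L$ therefore has utility $1-\mu(L)$.

At a node $V$ of positive mass, we give each example two scores, its \emph{collision probability} and its \emph{confidence}:
\[
s_V(x)=\sum_{a\in\A}\mu_V[\omega(x)=a]^2,
\qquad
c_V(x)=\max_{a\in\A}\mu_V[\omega(x)=a].
\]
Both scores are at most $1$, and both equal $1$ on examples already queried.
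So a minimizer among the unqueried examples is also a minimizer over $\X$.
Ties, and choices at nodes of mass zero, may be settled arbitrarily.
Throughout,
\[
\rho=1-\frac1N,
\qquad\text{so that}\qquad
1-\rho^N>1-\frac1e .
\]

\subsection{The Average-case Algorithm}

The first algorithm of \cite{balaf} selects an unqueried example that maximizes
\[
1-\tilde r(x)^2-(1-\tilde r(x))^2\sum_{y\in\Y}p_V[y;x]^2 .
\]
By \eqref{eq:predictive}, this expression is $1-s_V(x)$, so the algorithm minimizes $s_V$.

\medskip\noindent\textbf{Near-optimality Guarantee.}
A policy $\pi$ reaches its leaf $L$ with probability $\mu(L)$, so its expected utility is
\begin{equation}
\label{eq:avg}
\Ga(\pi)=1-\sum_{L\in\V_N(\pi)}\mu(L)^2 .
\end{equation}
The next theorem, like the two after it, is proved in the Appendix.

\begin{theorem}
\label{thm:avg}
Let $\pi$ be the average-case algorithm with budget $N\ge1$. Every policy $\sigma$ with the same budget satisfies
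\[
\Ga(\pi)\ge(1-\rho^N)\,\Ga(\sigma).
\]
In particular, $\Ga(\pi)>(1-\frac1e)\max_\sigma\Ga(\sigma)$ unless this maximum is zero.
\end{theorem}

\subsection{The Worst-case Algorithm}

The second algorithm of \cite{balaf} selects an unqueried example that minimizes
\[
\max\Big\{\tilde r(x),\ (1-\tilde r(x))\max_{y\in\Y}p_V[y;x]\Big\}.
\]
By \eqref{eq:predictive}, this expression is $c_V(x)$.

\medskip\noindent\textbf{Near-optimality Guarantee.}
The utility of a policy is smallest at its heaviest leaf, so its worst-case utility is
\begin{equation}
\label{eq:worst}
\Gw(\pi)=1-\max_{L\in\V_N(\pi)}\mu(L).
\end{equation}

\begin{theorem}
\label{thm:worst}
Let $\pi$ be the worst-case algorithm with budget $N\ge1$. Every policy $\sigma$ with the same budget satisfies
\[
\Gw(\pi)\ge(1-\rho^N)\,\Gw(\sigma).
\]
In particular, $\Gw(\pi)>(1-\frac1e)\max_\sigma\Gw(\sigma)$ unless this maximum is zero.
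\end{theorem}

Our proof of Theorem~\ref{thm:avg} compares the selected example with the least confident one.
It therefore applies to the worst-case algorithm too.

\begin{theorem}
\label{thm:both}
For every budget $N\ge1$, the worst-case algorithm $\pi$ also satisfies
$\Ga(\pi)>(1-\frac1e)\max_\sigma\Ga(\sigma)$ unless this maximum is zero.
\end{theorem}

\section{The Role of Withheld Labels}
\label{sec:literal}

Read literally, Equation (4) of \cite{balaf} defines the utility
\[
g^\circ(S,(f,k))=1-q_0\{(f',k'):f'=f\text{ and }k'=k\text{ on }S\}.
\]
It differs from \eqref{eq:utility} only in requiring $f'(x)=f(x)$ at examples where the labeler abstained.
Neither algorithm has a constant factor guarantee for $g^\circ$, at any budget.

To see this, take $\ell=2$ and $0<\epsilon<\frac12$, and let the priors be concentrated on a single pair $(h,r)$.
Let the pool consist of two disjoint sets $S_0$ and $S_1$ of size $N$.
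On $S_0$, let $r=1$ and let the labels be uniform.
On $S_1$, let $r=0$ and let the labels have probabilities $1-\epsilon$ and $\epsilon$.
Both scores equal $1$ on $S_0$ and are below $1$ on the unqueried part of $S_1$, so both algorithms query exactly $S_1$.
Their expected value of $g^\circ$ is
\[
1-\big(1-2\epsilon(1-\epsilon)\big)^N\le2N\epsilon,
\]
and their worst-case value is no larger.
Querying $S_0$ reveals nothing, yet it gives $g^\circ\ge1-2^{-N}\ge\frac12$ for every $(f,k)$.
Both approximation ratios thus tend to zero with $\epsilon$.

The utility $g^\circ$ is appropriate for a learner who sees the whole pair $(f(x),k(x))$, and our proofs cover that reading as well.
They hold for any distribution $\mu$ on $\A^\X$, with any finite $\A$, and for the policies that minimize $s_V$ and $c_V$.
Taking $\A=\Y\times\{0,1\}$ and $\mu=q_0$ turns \eqref{eq:utility} into $g^\circ$.

\section{Conclusion}

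We obtained both BALAF guarantees from the mass of one leaf of the competing policy, chosen afresh at each greedy node.
Abstention enters only through Equation \eqref{eq:predictive}, as one more possible response.
Hence the same proofs give the guarantees of \cite{cuong13,cuong14} for the maximum Gibbs error and least confidence algorithms.
They also show that least confidence is near-optimal for both objectives, with any number of labels.

\appendix

\section{Proofs}

Fix a policy $\sigma$ with budget $N$. Below, $L$ always ranges over the leaves of $\sigma$.

\begin{lemma}
\label{lem:main}
Let $\mu(V)>0$, let $x$ minimize $c_V$ over $\X$, and put $m=\max_L\mu_V(L)$. Then
\[
\text{\rm(a)}\quad c_V(x)\le\rho+\frac mN,
\qquad\qquad
\text{\rm(b)}\quad s_V(x)\le\rho+\frac{m^2}N\quad\text{if }N\ge2 .
\]
\end{lemma}

\begin{proof}
Write $c_V(x)=1-\delta$.
For each example, fix a response that is most probable under $\mu_V$, and run $\sigma$ on these responses.
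Each of the $N$ responses used is wrong with $\mu_V$-probability at most $\delta$.
By the union bound, the leaf reached has $\mu_V$-mass at least $1-N\delta$.
Hence $m\ge1-N\delta$, which is (a).

The largest response probability of $x$ is $1-\delta$ and the others sum to $\delta$, so
\begin{equation}
\label{eq:two}
s_V(x)\le1-\delta
\qquad\text{and}\qquad
s_V(x)\le(1-\delta)^2+\delta^2 .
\end{equation}
If $N\delta\ge1$, the first bound gives $s_V(x)\le\rho$.
Otherwise $0<1-N\delta\le m$, and the second bound with $N\ge2$ gives
\[
s_V(x)\le1-2\delta+N\delta^2=\rho+\frac{(1-N\delta)^2}N\le\rho+\frac{m^2}N. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:avg}}

If $N=1$, querying $x$ has value $1-s_\Omega(x)$, so $\pi$ is optimal.
Let $N\ge2$, and put
\[
u_i=\sum_{V\in\V_i(\pi)}\mu(V)^2,
\qquad
u^*=\sum_L\mu(L)^2 .
\]
Let $i<N$, and let $x_V$ be the query of $\pi$ at a node $V\in\V_i(\pi)$ of positive mass.
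Since $x_V$ minimizes $s_V$, it satisfies the bound in Lemma~\ref{lem:main}(b).
Summing over these nodes,
\[
u_{i+1}=\sum_V\mu(V)^2\,s_V(x_V)
\le\rho\,u_i+\frac1N\sum_V\max_L\mu(V\cap L)^2
\le\rho\,u_i+\frac{u^*}N .
\]
The last step replaces $\max_L$ by $\sum_L$ and uses $\sum_V\mu(V\cap L)^2\le\mu(L)^2$, which holds because the sets $V$ are disjoint.
Thus $u_{i+1}-u^*\le\rho\,(u_i-u^*)$.
As $u_0=1$, we get $u_N-u^*\le\rho^N(1-u^*)$, that is,
\begin{equation}
\label{eq:end}
1-u_N\ge(1-\rho^N)(1-u^*).
\end{equation}
By \eqref{eq:avg}, this is the claim. \qed

\subsection{Proof of Theorem \ref{thm:worst}}

Now put $u_i=\max_{V\in\V_i(\pi)}\mu(V)$ and $u^*=\max_L\mu(L)$.
The query $x_V$ of $\pi$ minimizes $c_V$.
Taking the maximum over the nodes $V\in\V_i(\pi)$ of positive mass, Lemma~\ref{lem:main}(a) gives
\[
u_{i+1}=\max_V\mu(V)\,c_V(x_V)
\le\rho\,u_i+\frac1N\max_{V,L}\mu(V\cap L)
\le\rho\,u_i+\frac{u^*}N .
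\]
This is the same recurrence, again with $u_0=1$, so \eqref{eq:end} holds.
By \eqref{eq:worst}, this is the claim. \qed

\subsection{Proof of Theorem \ref{thm:both}}

For $N\ge2$, the proof of Theorem~\ref{thm:avg} used only that each query satisfies the bound in Lemma~\ref{lem:main}(b).
The queries of the worst-case algorithm satisfy it by the lemma itself.

For $N=1$, let $x$ be the selected example and write $c_\Omega(x)=1-\delta$.
Every $x'$ has $s_\Omega(x')\ge c_\Omega(x')^2\ge(1-\delta)^2$, so $\Ga(\sigma)\le\delta(2-\delta)$.
Averaging the two bounds in \eqref{eq:two} with weights $\frac23$ and $\frac13$ gives
\[
\Ga(\pi)=1-s_\Omega(x)\ge\tfrac23\,\delta+\tfrac23\,\delta(1-\delta)=\tfrac23\,\delta(2-\delta)\ge\tfrac23\,\Ga(\sigma).
\]
Since $\frac23>1-\frac1e$, the theorem follows. \qed

\end{document}
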